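\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A short proof of Bahadur efficiency]{A short proof of the Bahadur efficiency of the one-step estimator for the Cauchy distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One step of Fisher scoring from a quasi-arithmetic mean gives a closed-form estimator of the location and scale of the Cauchy distribution.
Akaoka, Okamura and Otobe deduced its Bahadur efficiency from that of the maximum likelihood estimator.
We give a direct proof under the same assumptions.
It uses one algebraic identity and two applications of Markov's inequality, and it yields a tail bound for every sample size.
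The same tools give short proofs of the asymptotics of the mean-squared error and of the Bahadur efficiency of the maximum likelihood estimator.
\end{abstract}

\maketitle

\section{Introduction}

The location $\mu \in \mathbb R$ and the scale $\sigma > 0$ of the Cauchy distribution cannot be estimated by sample moments, and the maximum likelihood estimator (MLE) generally has to be found numerically.
The joint MLE is studied in \cite{Copas, McCullagh, OO}.
For known scale, the Bahadur efficiency of the MLE is due to Bai-Fu \cite{BaiFu}, and Okamura \cite{Okamura} extends it to the Pearson Type VII family.
Closed-form estimators of $\mu + \sigma i$ by quasi-arithmetic means are developed in \cite{AOO-limit, AOO-power}.

The main theorem of Akaoka-Okamura-Otobe \cite[Theorem 4.1]{AOO} says that the one-step estimator started from such a mean is Bahadur efficient.
Their proof, which is the only one we know of, compares this estimator with the MLE, and so it needs the Bahadur efficiency of the MLE first.
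That is the hard part.
It requires a blocking argument that confines the MLE to a compact set, a large deviation principle in a function space from Arcones \cite{Arcones}, and a general efficiency theorem of Shen \cite{Shen}.

We prove the theorem without the MLE, and none of these three tools is needed.
We expand the estimator at the true parameter, as in the textbook proof of its asymptotic normality \cite[Section 5.7]{vdV}.
The leading term is an average of independent uniform points on the unit circle, and a count of its even moments gives the tail with the sharp constant.
The algebra is adapted from \cite[Section 6.3]{AOO}, where the expansion is centered at the MLE and the same averages appear as error terms.
Separately, we show that the efficiency of the MLE follows from the same tail bound and a deterministic inequality.

Section 2 states the two tail bounds that we use.
Section 3 contains the main theorem and the asymptotics of the mean-squared error, and Section 4 treats the MLE.
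All proofs are collected in Section 5.

\subsection{Framework}

The setting is that of \cite{AOO}.
Write $\mathbb H := \{z \in \mathbb C : \im z > 0\}$ and $\overline{\mathbb H} := \mathbb H \cup \mathbb R$.
Fix $\theta = \mu + \sigma i \in \mathbb H$, and let $X_1, X_2, \dots$ be independent with the law
\[ P_\theta(dx) = p(x;\theta)\,dx, \qquad p(x;\theta) := \frac{\sigma}{\pi |x-\theta|^2}. \]

A \emph{generator} is an injective holomorphic function $f$ on a domain containing $\overline{\mathbb H} \setminus \{\alpha\}$, for some $\alpha$ with $\im \alpha \le 0$, such that $f(\overline{\mathbb H} \setminus \{\alpha\})$ is convex, $(z-\alpha) f(z) \to 0$ as $z \to \alpha$, and $f(z)/|z| \to 0$ as $|z| \to \infty$.
Examples are $\log(z+\beta)$ for $\beta \in \overline{\mathbb H}$ and $1/(z+\beta)$ for $\beta \in \mathbb H$.
Whenever $f(X_1)$ is integrable,
\begin{equation}\label{mean}
E[f(X_1)] = f(\theta).
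\end{equation}
To see this, apply the residue theorem to $\sigma f(z)/(\pi (z-\theta)(z-\overline\theta))$ on a large upper half-disc, indented at $\alpha$ if $\alpha$ is real.
The two growth conditions make the integrals over the arcs tend to zero.
The assumption of the main theorem is that
\begin{equation}\label{exp}
E\left[\exp(\lambda |f(X_1)|)\right] < +\infty \quad \text{for some } \lambda > 0.
\end{equation}

Put $h(z,t) := (z-t)/(z-\overline t)$ for $z \in \overline{\mathbb H}$ and $t \in \mathbb H$, and $h(z,t) := 1$ for real $t$.
Note that $|h(x,t)| = 1$ for real $x$.
The quasi-arithmetic mean and its one-step estimator \cite[Eq.~(4.1), (4.2)]{AOO} are
\[ Y_n := f^{-1}\left(\frac1n \sum_{j=1}^n f(X_j)\right) \in \overline{\mathbb H}, \qquad
Z_n := Y_n + \frac{2i \im Y_n}{n} \sum_{j=1}^n h(X_j, Y_n). \]

Efficiency is measured against
\[ b(\epsilon,\theta) := \inf\{K(P_{\theta'}|P_\theta) : \theta' \in \mathbb H,\ |\theta'-\theta| > \epsilon\}, \]
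where $K$ is the Kullback-Leibler divergence.
For $\gamma \in \mathbb H$, the real part of \eqref{mean} with $f(z) = \log(z - \overline\gamma)$ gives $\int \log|x-\gamma| \, P_{\theta'}(dx) = \log|\theta' - \overline\gamma|$.
Taking $\gamma = \theta$ and $\gamma = \theta'$, we recover the formula of Chyzak-Nielsen \cite{CN},
\[ K(P_{\theta'}|P_\theta) = \int \log\frac{p(x;\theta')}{p(x;\theta)}\, P_{\theta'}(dx)
= \log\left(1 + \frac{|\theta'-\theta|^2}{4\sigma \im \theta'}\right). \]
For given $|\theta'-\theta|$ this is smallest when $\theta'$ is directly above $\theta$, so
\begin{equation}\label{b}
b(\epsilon,\theta) = \log\left(1 + \frac{\epsilon^2}{4\sigma(\sigma+\epsilon)}\right) \sim \frac{\epsilon^2}{4\sigma^2}, \qquad \epsilon \to +0.
\end{equation}

\section{Tail bounds for circular averages and quasi-arithmetic means}

Let
\[ U_j := h(X_j,\theta), \qquad A_n := \frac1n \sum_{j=1}^n U_j, \qquad B_n := \frac1n \sum_{j=1}^n U_j^2, \]
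and let $M_n := \max\{|A_n|, |B_n|\}$.
The $U_j$ are uniform on the unit circle (see McCullagh \cite{McCullagh}), so $nA_n$ is a planar random walk with unit steps.
The next bound comes from the classical combinatorial description of the even moments of this walk (see, for example, \cite{BNSW}).

\begin{Lem}\label{walk}
For all $n \ge 1$ and $r > 0$,
\[ P(M_n > r) \le 2n \exp\left(-(n-1)r^2\right). \]
\end{Lem}

For $Y_n$ an ordinary Chernoff bound is enough, and its constant does not matter.
It is essentially \cite[Theorem 2.1]{AOO}, and we include the proof.

\begin{Lem}\label{start}
Under \eqref{exp}, there are $L, r_0 > 0$ such that for all $n \ge 1$ and $r \in (0,r_0]$,
\[ P(|Y_n - \theta| > Lr) \le 4 \exp(-nr^2). \]
\end{Lem}

\section{Bahadur efficiency of the one-step estimator}

The following inequality holds for every sample.
It shows that the error of the starting point enters $Z_n$ only at the second order.

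\begin{Lem}\label{expansion}
Let $R_n := Z_n - \theta - 2i\sigma A_n$. Then,
\[ |R_n| \le 3 M_n |Y_n - \theta| + \frac{4}{\sigma} |Y_n - \theta|^2. \]
\end{Lem}

The three lemmas give the main theorem.
Its second assertion is \cite[Theorem 4.1]{AOO}.

\begin{Thm}[Bahadur efficiency of the one-step estimator]\label{main}
Under \eqref{exp}, there is $C = C(f,\theta) > 0$ such that for all $n \ge 1$ and $\epsilon > 0$,
\begin{equation}\label{finite}
P(|Z_n - \theta| > \epsilon) \le (2n+4) \exp\left(-\frac{(n-1)\epsilon^2}{(2\sigma + C\epsilon)^2}\right).
\end{equation}
In particular,
\begin{equation}\label{efficient}
\limsup_{\epsilon \to +0} \limsup_{n \to \infty} \frac{\log P(|Z_n - \theta| > \epsilon)}{n\, b(\epsilon,\theta)} \le -1.
\end{equation}
\end{Thm}

\begin{Rem}
Bahadur's lower bound \cite{BGZ} states that if an estimator $(T_n)_n$ is consistent at every point of $\mathbb H$, then for every $\epsilon > 0$,
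\begin{equation}\label{lower}
\liminf_{n\to\infty} \frac1n \log P(|T_n - \theta| > \epsilon) \ge -b(\epsilon,\theta).
\end{equation}
The ratio of two Cauchy densities is bounded, so \eqref{exp} holds at every parameter once it holds at one.
Hence $(Z_n)_n$ is consistent everywhere by \eqref{finite}, and \eqref{efficient} is an equality.
\end{Rem}

The same expansion gives the other result of \cite[Section 4]{AOO}, which does not assume \eqref{exp}.
For a complex random variable $W$, we write $\Var(W) := E[|W - E[W]|^2]$.

\begin{Thm}[Mean-squared error, {\cite[Theorem 4.2]{AOO}}]\label{mse}
Suppose that $E[|f(X_1)|^2] < +\infty$ and $n \Var(Y_n) \to \Var(f(X_1))/|f'(\theta)|^2$ as $n \to \infty$. Then,
\[ \lim_{n\to\infty} n E\left[|Z_n - \theta|^2\right] = 4\sigma^2. \]
\end{Thm}

\section{Bahadur efficiency of the maximum likelihood estimator}

This section is not used in Section 3.
For $n \ge 3$, the MLE $\hat\theta_n \in \mathbb H$ almost surely exists and is unique \cite{Copas}.
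Since $(\partial_\mu + i\partial_\sigma) \log p(x;\theta) = i h(x,\theta)/\sigma$, it is a root of
\begin{equation}\label{likelihood}
\sum_{j=1}^n h(X_j, y) = 0.
\end{equation}
In other words, it is the conformal barycenter of the sample in the sense of Douady-Earle \cite{DE}.
Cantarella-Schumacher \cite[Section 3]{CS} locate this barycenter from the first two moments of the points by a Newton-Kantorovich theorem.
The next inequality is in the same spirit.
It is elementary and needs no smallness condition, so it replaces the compactness and large deviation arguments of \cite[Section 6.2]{AOO}.

\begin{Lem}\label{root}
Every root $y \in \mathbb H$ of \eqref{likelihood} satisfies
\[ |y - \theta| \le M_n \left(2\sigma + 5|y-\theta|\right). \]
\end{Lem}

This gives an explicit form of \cite[Theorem 3.2]{AOO}.

\begin{Thm}[Bahadur efficiency of the MLE]\label{mle}
For all $n \ge 3$ and $\epsilon > 0$,
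\[ P(|\hat\theta_n - \theta| > \epsilon) \le 2n \exp\left(-\frac{(n-1)\epsilon^2}{(2\sigma + 5\epsilon)^2}\right). \]
Moreover,
\[ \lim_{\epsilon \to +0} \limsup_{n \to \infty} \frac{\log P(|\hat\theta_n - \theta| > \epsilon)}{n\, b(\epsilon,\theta)} = -1. \]
\end{Thm}

\section{Proofs}

\subsection{Proofs of the assertions in Section 2}

\begin{proof}[Proof of Lemma \ref{walk}]
We can write $X_j = \mu - \sigma \cot\varphi_j$ with $\varphi_j$ uniform on $(0,\pi)$.
Then $U_j = e^{2i\varphi_j}$, so both $U_j$ and $U_j^2$ are uniform on the unit circle.
Thus $B_n$ has the same law as $A_n$.

The expectation of $U_{j_1} \cdots U_{j_k} \overline{U_{l_1} \cdots U_{l_k}}$ is $1$ if $(l_1,\dots,l_k)$ is a rearrangement of $(j_1,\dots,j_k)$, and is $0$ otherwise.
Hence $E[|nA_n|^{2k}] \le k!\, n^k$, and
\[ E\left[\exp\left((n-1)|A_n|^2\right)\right] \le \sum_{k=0}^\infty \left(\frac{n-1}{n}\right)^k = n. \]
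By Markov's inequality, each of the events $\{|A_n| > r\}$ and $\{|B_n| > r\}$ has probability at most $n \exp(-(n-1)r^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{start}]
Let $(\xi_j)_j$ be any of the four sequences $\pm\re(f(X_j) - f(\theta))$ and $\pm\im(f(X_j) - f(\theta))$.
By \eqref{mean} and \eqref{exp}, $\log E[e^{s\xi_1}]$ is smooth near $s = 0$ and vanishes at $0$ together with its derivative.
So there is $\kappa > 0$, common to the four sequences, such that $E[e^{s\xi_1}] \le e^{\kappa^2 s^2}$ for all small $s$.
For small $r$, Markov's inequality with $s = r/\kappa$ gives
\[ P\left(\frac1n \sum_{j=1}^n \xi_j > 2\kappa r\right) \le \exp\left(n(\kappa^2 s^2 - 2\kappa s r)\right) = \exp(-nr^2), \qquad n \ge 1. \]
Therefore $|f(Y_n) - f(\theta)| \le 3\kappa r$ outside an event of probability at most $4\exp(-nr^2)$.
The function $f^{-1}$ is holomorphic near $f(\theta)$, so it is $\ell$-Lipschitz on a disc centered there, for some $\ell > 0$.
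The assertion follows with $L := 3\kappa\ell$ and $r_0$ small enough.
\end{proof}

\subsection{Proofs of the assertions in Section 3}

\begin{proof}[Proof of Lemma \ref{expansion}]
Fix $j$, and write $x := X_j$, $y := Y_n$, $d := y - \theta$, $u := U_j$ and $v := h(x,y)$.
The difference of the equations $x - y = v(x - \overline y)$ and $x - \theta = u(x - \overline\theta)$ can be written in two ways:
\[ (v-u)(x - \overline\theta) = v\overline d - d, \qquad (v-u)(x - \overline y) = u\overline d - d. \]
The first gives $|v - u| \le 2|d|/\sigma$.
Multiplying the second by $1-v$ gives $(v-u)(y - \overline y) = (1-v)(u\overline d - d)$.
Since $y - \overline y = 2i\sigma + d - \overline d$, it follows that
\begin{equation}\label{identity}
\begin{split}
d + (y - \overline y)v - 2i\sigma u &= d(u+v) - \overline d uv \\
&= 2du - \overline d u^2 + (v-u)(d - \overline d u).
\end{split}
\end{equation}
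Now average over $j$.
The left side becomes $R_n$.
In the last line, the first two terms become $2dA_n - \overline d B_n$, and the third has modulus at most $4|d|^2/\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $L$ and $r_0$ from Lemma \ref{start}, and choose $C \ge 1/r_0$ with $2\sigma C \ge 3L + 4L^2/\sigma$.
Put $r := \epsilon/(2\sigma + C\epsilon)$, so that $r \le r_0$ and $2\sigma r \le \epsilon$.
If $M_n \le r$ and $|Y_n - \theta| \le Lr$, then Lemma \ref{expansion} gives
\[ |Z_n - \theta| \le 2\sigma r + 2\sigma C r^2 \le (2\sigma + C\epsilon) r = \epsilon. \]
So \eqref{finite} follows from Lemmas \ref{walk} and \ref{start}.
Consequently,
\[ \limsup_{n\to\infty} \frac{\log P(|Z_n - \theta| > \epsilon)}{n\, b(\epsilon,\theta)} \le -\frac{\epsilon^2}{(2\sigma + C\epsilon)^2\, b(\epsilon,\theta)}, \]
and by \eqref{b} the right side tends to $-1$ as $\epsilon \to +0$.
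\end{proof}

\begin{proof}[Proof of Theorem \ref{mse}]
As in \cite{AOO}, we use uniform integrability.
Let $G_n := \sqrt n (Y_n - \theta)$.
By \eqref{mean}, the central limit theorem and the delta method, $G_n$ converges in law to a centered variable $G$ with $E[|G|^2] = \Var(f(X_1))/|f'(\theta)|^2$.
Since $(G_n)_n$ is tight and has bounded variances, its means are bounded, and so it is bounded in $L^2$.
Hence $E[G_n] \to 0$, and the assumption gives $E[|G_n|^2] \to E[|G|^2]$.
Nonnegative integrable variables that converge in law, and whose means converge to the finite mean of the limit, are uniformly integrable \cite[Theorem 3.6]{Billingsley}.
This applies to $(|G_n|^2)_n$.

By Lemmas \ref{walk} and \ref{expansion}, $\sqrt n R_n \to 0$ in probability.
The first line of \eqref{identity} gives $\sqrt n |R_n| \le 3|G_n|$, so the convergence also holds in $L^2$.
It remains to note that $n E[|2i\sigma A_n|^2] = 4\sigma^2$.
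\end{proof}

\subsection{Proofs of the assertions in Section 4}

\begin{proof}[Proof of Lemma \ref{root}]
We may assume that $y \ne \theta$.
Put $w := h(y,\theta)$, $\rho := |w| \in (0,1)$ and $V_j := U_j \overline w/\rho$.
As functions of $z$, both $h(z,y)$ and $(h(z,\theta) - w)/(1 - \overline w h(z,\theta))$ are M\"obius maps of $\mathbb H$ onto the unit disc that vanish at $y$.
They therefore differ by a constant factor, and \eqref{likelihood} becomes
\[ \sum_{j=1}^n \frac{V_j - \rho}{1 - \rho V_j} = 0. \]
If $|V| = 1$ and $c := \re V$, then $2(1 - c^2) = 1 - \re(V^2) \ge 0$, and
\[ \re \frac{V - \rho}{1 - \rho V} = c - \frac{2\rho(1 - c^2)}{1 + \rho^2 - 2\rho c}
\le \re V - \frac{\rho}{(1+\rho)^2} \left(1 - \re(V^2)\right). \]
The averages of the $V_j$ and of the $V_j^2$ have moduli $|A_n|$ and $|B_n|$.
Averaging the last display therefore gives $\rho(1 - M_n) \le (1+\rho)^2 M_n$, and hence $\rho \le M_n(1 + 4\rho)$.
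Multiply this by $|y - \overline\theta|$, and use $\rho|y - \overline\theta| = |y - \theta|$ and $|y - \overline\theta| \le 2\sigma + |y - \theta|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mle}]
By Lemma \ref{root}, $|\hat\theta_n - \theta| > \epsilon$ implies $M_n > \epsilon/(2\sigma + 5\epsilon)$.
Lemma \ref{walk} then gives the tail bound.
This bound shows that the MLE is consistent at every parameter, so \eqref{lower} applies to it.
The limit follows from the tail bound, \eqref{lower} and \eqref{b}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AOO}
Y.~Akaoka, K.~Okamura and Y.~Otobe, \emph{Bahadur efficiency of the maximum likelihood estimator and one-step estimator for quasi-arithmetic means of the Cauchy distribution}, Ann. Inst. Statist. Math. \textbf{74} (2022). Numbering follows arXiv:2104.06112.

\bibitem{AOO-limit}
Y.~Akaoka, K.~Okamura and Y.~Otobe, \emph{Limit theorems for quasi-arithmetic means of random variables with applications to point estimations for the Cauchy distribution}, Braz. J. Probab. Stat. \textbf{36} (2022), no.~2. arXiv:2104.06110.

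\bibitem{AOO-power}
Y.~Akaoka, K.~Okamura and Y.~Otobe, \emph{Properties of complex-valued power means of random variables and their applications}, arXiv:2207.09694.

\bibitem{Arcones}
M.~A. Arcones, \emph{Large deviations for M-estimators}, Ann. Inst. Statist. Math. \textbf{58} (2006), 21--52.

\bibitem{BGZ}
R.~R. Bahadur, J.~C. Gupta and S.~L. Zabell, \emph{Large deviations, tests and estimates}, Asymptotic Theory of Statistical Tests and Estimation, Academic Press, 1980, 33--64.

\bibitem{BaiFu}
Z.~D. Bai and J.~C. Fu, \emph{On the maximum-likelihood estimator for the location parameter of a Cauchy distribution}, Canad. J. Statist. \textbf{15} (1987), 137--146.

\bibitem{Billingsley}
P.~Billingsley, \emph{Convergence of Probability Measures}, 2nd ed., Wiley, 1999.

\bibitem{BNSW}
J.~M. Borwein, D.~Nuyens, A.~Straub and J.~Wan, \emph{Random walks in the plane}, FPSAC 2010, DMTCS Proc. \textbf{AN} (2010), 191--202.

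\bibitem{CS}
J.~Cantarella and H.~Schumacher, \emph{Computing the conformal barycenter}, arXiv:2004.03958.

\bibitem{CN}
F.~Chyzak and F.~Nielsen, \emph{A closed-form formula for the Kullback-Leibler divergence between Cauchy distributions}, arXiv:1905.10965.

\bibitem{Copas}
J.~B. Copas, \emph{On the unimodality of the likelihood for the Cauchy distribution}, Biometrika \textbf{62} (1975), 701--704.

\bibitem{DE}
A.~Douady and C.~J. Earle, \emph{Conformally natural extension of homeomorphisms of the circle}, Acta Math. \textbf{157} (1986), 23--48.

\bibitem{McCullagh}
P.~McCullagh, \emph{M\"obius transformation and Cauchy parameter estimation}, Ann. Statist. \textbf{24} (1996), 787--808.

\bibitem{Okamura}
K.~Okamura, \emph{Asymptotics of the maximum likelihood estimator of the location parameter of Pearson Type VII distribution}, arXiv:2511.03535.

\bibitem{OO}
K.~Okamura and Y.~Otobe, \emph{Characterizations of the maximum likelihood estimator of the Cauchy distribution}, arXiv:2104.06130.

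\bibitem{Shen}
X.~Shen, \emph{On Bahadur efficiency and maximum likelihood estimation in general parameter spaces}, Statist. Sinica \textbf{11} (2001), 479--498.

\bibitem{vdV}
A.~W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
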